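# The Exact Error of Quantile Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of quantile smoothing splines has mainly provided bounds on the order of the error. We determine the error itself. Let $\hat g$ minimize $\sum\rho_\tau(Y_i-g(X_i))$ subject to a bound $\Delta_n$ on the $L_p$ norm of $g''$, where $1\le p\le\infty$. Suppose that the design density and the conditional density $f(x)$ at the true quantile $g_0(x)$ are continuous and positive, that the conditional density is Lipschitz in the response near $g_0$, and that $g_0''\in L_p$ (continuous if $p=\infty$). If $\Delta_n=n^{o(1)}$ has a finite or infinite limit exceeding the norm of $g_0''$, then $n^{4/5}\Delta_n^{-2/5}E_X(\hat g-g_0)^2$ converges in probability to a positive constant. Moreover,

$$E_X(\hat g(X)-g_0(X))^2=\Big(\frac34+o_p(1)\Big)\frac{\tau(1-\tau)}{n}\sum_{i:\,Y_i=\hat g(X_i)}\frac1{f(X_i)^2}.$$

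If $f$ is also Lipschitz, a data-driven criterion based on the interpolated observations attains the $f$-weighted squared error of the best bound in a range $[0,n^{o(1)}]$, with leading constant one and remainder $n^{-12/13+o(1)}$. In contrast, the usual Akaike criterion misses the rate $n^{-2/5}$ for the quartiles of normal errors.

*Some Key Words:* Quantiles, Smoothing Splines, Effective Dimension, Oracle Inequality, Bandwidth Choice.

## 1. INTRODUCTION

Convergence rates for spline estimators of conditional quantiles have a long history. Koenker and Ng (1992, Theorem 2) bounded the $L_2$ error of a B-spline version of their quantile smoothing spline by $O_p(n^{-2/5}(\log n)^2)$. The rate $n^{-2/5}$ was obtained by He and Shi (1994) for regression splines, and by Shen (1998) for the smoothing splines of Koenker, Ng and Portnoy (1994). Portnoy (1997) gave local and uniform rates. More recently, Kalogridis (2020) treats the quadratic penalty, Madrid Padilla and Chatterjee (2022) give risk bounds for quantile trend filtering, and Ghoshal and Chatterjee (2026) study piecewise constant fits pointwise.

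We consider the problem

$$\text{minimize}\quad R[g]=\sum_{i=1}^n\rho_\tau(Y_i-g(X_i))\quad\text{over}\quad \mathcal G(\Delta)=\{g:|g''|_p\le\Delta\},\tag{1.1}$$

where $\rho_\tau(z)=(\tau-I(z<0))z$ and $|\cdot|_p$ is the Lebesgue norm on $[0,1]$. For $p=1$ we allow $g''$ to be a measure, so that $|g''|_1$ is the total variation of $g'$. No sieve is imposed. We write $\hat g_\Delta$ for a solution whose vector of fitted values has least Euclidean norm, and put

$$H_\Delta=\{i:Y_i=\hat g_\Delta(X_i)\},\qquad d_\Delta=\#H_\Delta .$$

Koenker and Ng suggested that the number of interpolated points measures the dimension of the fit and might be used to choose the bandwidth. Portnoy (1997) expanded the fidelity $R$ to study such a criterion. Li, Liu and Zhu (2007) identified the count with the divergence of the fit in kernel quantile regression.

How much does this count tell us about the error? Theorem 2.1 shows that, when $\Delta$ exceeds the true roughness, the interpolated points determine the error to first order, by the same formula for every $p$. It also replaces the $O_p$ bound by a limit. Theorem 2.2 gives an oracle inequality with leading constant one for a criterion built on these points. Theorem 3.1 shows that two customary criteria can lose the optimal rate. To our knowledge these conclusions are new. They require more regularity of the design and the conditional density than Koenker and Ng assumed; the conditions are stated in Section 2.

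There are related results in other settings. For the linear cubic smoothing spline, $3/4$ is the ratio $\int K^2/K(0)$ for the equivalent kernel $K$ of Silverman (1984). Meyer and Woodroofe (2000) relate the error of monotone least squares to its number of level sets. Oracle inequalities are known for Stein's criterion in Gaussian models (Bellec and Zhang 2021) and, relative to fits on training subsamples, for cross-validation (van der Vaart, Dudoit and van der Laan 2006).

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 1.1. The Interpolated Points

We begin with a finite-sample inequality for an arbitrary convex constraint. Let $\epsilon_1,\dots,\epsilon_n$ be independent, with distribution functions $F_i$ satisfying $F_i(0)=\tau$. Suppose that on $(-\delta,\delta)$ each $F_i$ has a density $f_i$ with $0<m\le f_i\le M$ and Lipschitz constant at most $M$. Put

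$$\ell(s,e)=\rho_\tau(e-s)-\rho_\tau(e)=\int_0^s\{I(e<z)-\tau\}\,dz,$$

$$L_i(s)=E\,\ell(s,\epsilon_i),\qquad w_i=\frac{\tau(1-\tau)}{f_i(0)}.$$

Let $u=u(\epsilon)$ minimize $\sum\rho_\tau(\epsilon_i-u_i)$ over a nonempty closed convex subset of $\mathbf R^n$. Break ties by taking the minimizer nearest to a fixed point. Let $H=\{i:\epsilon_i=u_i\}$, $d=\#H$ and $\theta=\max|u_i|$.

**Theorem 1.1.** There are $C,t_0>0$, depending only on $m,M,\delta$, with the following property. Fix $\phi_i\in[0,1]$, $0<t\le t_0$ and $y>0$. Outside an event of probability at most $2e^{-y}$, the condition $\theta<\delta$ implies

$$\Big|\sum_{i=1}^n\phi_i\{\ell(u_i,\epsilon_i)-L_i(u_i)\}+\sum_{i\in H}\phi_iw_i\Big|\le C\Big\{(t+\theta)d+t\sum_{i=1}^n u_i^2\Big\}+\frac yt .$$

The proof builds on the invariance property and the finite-sample density calculation of Koenker and Bassett (1978). A related use of interpolated points, for support boundaries, appears in Reiß and Selk (2017).

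*Proof.* For $\varsigma\in\{-1,0,1\}^n$ let $E_\varsigma=\{e:\operatorname{sgn}(e-u(e))=\varsigma\}$. On this set $H=\{i:\varsigma_i=0\}$.

Suppose $e\in E_\varsigma$ and $\operatorname{sgn}(e'-u(e))=\varsigma$. The objective functions for $e$ and $e'$ differ by a constant near $u(e)$. By convexity $u(e)$ minimizes both, and the two solution sets agree near $u(e)$. The tie-breaking problem is strictly convex, so $u(e')=u(e)$.

Now let $e,e'\in E_\varsigma$ agree on $H$. Form $e''$ by taking their maximum in the coordinates with $\varsigma_i=1$ and their minimum in the others. Then $u(e)=u(e'')=u(e')$. Hence on $E_\varsigma$ the fit is a function $v(e_H)$ of the interpolated coordinates alone, and

$$E_\varsigma=\{e:\ e_H\in A_\varsigma,\ \ \varsigma_i(e_i-v_i(e_H))>0\text{ for }i\notin H\}\tag{1.2}$$

for some set $A_\varsigma$. Both $A_\varsigma$ and $v$ are measurable, as one sees by putting $e_i=j\varsigma_i$ for $i\notin H$ and letting $j\to\infty$.

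For $|s|<\delta$ let $G_i(s)=\operatorname{Cov}(\ell(s,\epsilon_i),I(\epsilon_i<s))$. Explicitly,

$$G_i(s)=\{1-F_i(s)\}\int_0^sF_i\quad(s\ge0),\qquad G_i(s)=F_i(s)\int_0^s(1-F_i)\quad(s\le0).$$

Thus $|G_i'(s)/f_i(s)-w_i|\le C|s|$. On $\{\theta<\delta\}$ define

$$z_i=\phi_i\,G_i'(u_i)/f_i(u_i)\quad(i\in H),\qquad z_i=\phi_i\{\ell(u_i,\epsilon_i)-L_i(u_i)\}\quad(i\notin H).$$

Since $|\ell(s,e)-L_i(s)|\le2|s|$, we can choose $t_0$ so that $t_0|G_i'/f_i|$ and $t_0|\ell-L_i|$ are at most $1/2$ for $|s|<\delta$.

For $|t|\le t_0$ put $\tilde F_i=F_i+t\phi_iG_i$ on $(-\delta,\delta)$. The positive function $1+t\phi_i\{\ell(s,e)-L_i(s)\}$ has $F_i$-integral $\tilde F_i(s)$ over $e<s$ and $1-\tilde F_i(s)$ over $e>s$. So $\tilde F_i$ takes values in $[0,1]$. It is increasing, and hence extends to a distribution function on $\mathbf R$. By (1.2) and Fubini's theorem,

$$E\Big[I(E_\varsigma,\theta<\delta)\prod_i(1+tz_i)\Big]=\int_{A_\varsigma}I(\max|v_i|<\delta)\prod_{\varsigma_i=-1}\tilde F_i(v_i)\prod_{\varsigma_i=1}\{1-\tilde F_i(v_i)\}\prod_{i\in H}d\tilde F_i(e_i).$$

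By (1.2) again, the right side is the probability of $E_\varsigma\cap\{\theta<\delta\}$ for independent errors with laws $\tilde F_i$. Summing over $\varsigma$ gives

$$E\Big[I(\theta<\delta)\prod_i(1+tz_i)\Big]\le1.$$

Apply Markov's inequality with $\pm t$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Outside an event of probability $2e^{-y}$, $\theta<\delta$ implies $|\sum z_i|\le t\sum z_i^2+y/t$. Finally, $\sum z_i^2\le Cd+4\sum u_i^2$, and $\sum z_i$ differs from the sum in the theorem by at most $C\theta d$. □

### 1.2. The White Noise Problem

The factor $3/4$ comes from a scaling law for a Gaussian problem. Let $W$ be Brownian motion, let $\sigma$ and $a$ be functions lying between fixed positive constants, and put

$$J_\varepsilon(v)=\varepsilon\int\sigma v\,dW-\frac12\int av^2 .$$

The stochastic integral is defined for all $v$ at once by integration by parts. The expected supremum of $J_\varepsilon$ over any class decreases in $a$. It increases in $\sigma$, by Jensen's inequality applied to added independent noise.

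We use the following theorem of Birman and Solomjak (1967): the class $\{v:|v|_\infty\le1,\ |v''|_1\le1\}$ has a uniform $\xi$-net of log-cardinality at most $C\xi^{-1/2}$. It implies that, for functions on an interval $I$,

$$E\sup\Big\{J_\varepsilon(v):\int_I|v''|\le A\Big\}\le C\big(\varepsilon^2+\varepsilon^{8/5}|I|^{3/5}A^{2/5}\big).\tag{1.3}$$

To see this, reduce by monotonicity and rescaling to $\sigma=a=A=|I|=1$. Linear functions contribute $\varepsilon^2$. The admissible functions orthogonal to them form a uniformly bounded convex class containing zero. Let $\Omega$ be the supremum of $\int v\,dW$ over its members with $|v|_2\le r$. Dudley's entropy bound gives $E\Omega^2\le Cr^{3/2}$. On the whole class $\int v\,dW\le\Omega\max(1,|v|_2/r)$, so $J_\varepsilon\le\varepsilon\Omega+\varepsilon^2\Omega^2/(2r^2)$. Taking $r=\varepsilon^{4/5}$ proves (1.3).

Next let $V$ be the supremum of $J_\varepsilon$ over a convex class that contains zero and has $\int|v''|$ bounded. We may replace each $v$ by its best multiple $\lambda v$, $0\le\lambda\le1$, after which $\frac12\int av^2\le J_\varepsilon(v)\le V$. Hence adding a drift $h\,dx$ to $dW$ changes $\sqrt V$ by at most $C\varepsilon|h|_2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\sqrt V\le C\varepsilon^2$. Together with (1.3), this yields

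$$V-EV=o_p(\varepsilon^{8/5})\qquad(\varepsilon\to0).\tag{1.4}$$

**Definition.** For real numbers $D\ge|\gamma|$, let $\Phi_T(\gamma,D)$ be the expected supremum of $\int_0^Tv\,dW-\frac12\int_0^Tv^2$ over functions that vanish near $0$ and $T$ and satisfy $\|\gamma+v''\|_{L_p(0,T)}\le DT^{1/p}$. Set

$$\Phi(\gamma,D)=\lim_{T\to\infty}\Phi_T(\gamma,D)/T=\sup_{T>0}\Phi_T(\gamma,D)/T .$$

Concatenating admissible functions shows that $\Phi_T\ge0$ is superadditive in $T$. So the limit exists, and it is finite by (1.3). The function $\Phi$ depends only on $p$. It is concave, because the objective is concave and the constraint is jointly convex in $(v,\gamma,D)$. It is positive for $D>|\gamma|$, because small multiples of a smooth bump are then admissible. The triangle inequality gives $\Phi(\gamma,D)\le\Phi(\gamma',D+|\gamma-\gamma'|)$.

For functions $b>0$ and $\gamma$ on $[0,1]$, and $B\ge|\gamma|_p$, define

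$$S(b,\gamma,B)=\sup\Big\{\int_0^1b(x)\,\Phi(\gamma(x),D(x))\,dx:\ D\ge|\gamma|,\ |D|_p\le B\Big\},$$

$$V_\varepsilon(\gamma,B)=\max\{J_\varepsilon(v):|\gamma+v''|_p\le B\}.$$

We omit $B$ when $B=1$. The maximum is attained, since $J_\varepsilon\to-\infty$ as the linear part of $v$ grows, and bounded closed sets of admissible functions are compact in the norm $|v|_\infty+|v'|_p$.

**Theorem 1.2.** Let $\sigma$ and $a$ be continuous and positive on $[0,1]$. Let $\gamma_\varepsilon\to\gamma$ in $L_p$, where $|\gamma|_p<1$ and $\gamma$ is continuous if $p=\infty$. Then, in probability as $\varepsilon\to0$,

$$\varepsilon^{-8/5}V_\varepsilon(\gamma_\varepsilon)\to S(\sigma^{8/5}a^{-3/5},\gamma)\in(0,\infty).$$

The method is the subadditive one of stochastic homogenization (Dal Maso and Modica 1986).

*Proof.* Write $b=\sigma^{8/5}a^{-3/5}$. The limit is finite because $\Phi\le CD^{2/5}$, and positive because we may take $D=|\gamma|+1-|\gamma|_p$. By (1.4), convergence in probability and convergence of expectations are equivalent here.

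Both $V_\varepsilon$ and $S$ are nonnegative, nondecreasing and concave in $B\ge|\gamma|_p$. Neither decreases when $(\gamma,B)$ is replaced by $(\gamma',B+|\gamma-\gamma'|_p)$. Hence a change of size $\eta$ in $(\gamma,1)$ changes each by a factor $1+O(\eta)$, uniformly in $\varepsilon$. Using also the monotonicity in $\sigma$ and $a$, we may assume that $\sigma$, $a$ and $\gamma_\varepsilon=\gamma$ are constant on each interval of a fixed partition $I_1,\dots,I_k$.

Consider $J_\varepsilon$ on functions that vanish near the ends of $I_j$ and satisfy $\|\gamma_j+v''\|_{L_p(I_j)}\le D_j|I_j|^{1/p}$. Substitute $v(x)=h^2\tilde v(x/h)$ with $h^{5/2}=\varepsilon\sigma_j/a_j$. The expected supremum equals

$$a_jh^5\,\Phi_{|I_j|/h}(\gamma_j,D_j)=\varepsilon^{8/5}\{b_j|I_j|\Phi(\gamma_j,D_j)+o(1)\}.\tag{1.5}$$

By Jensen's inequality, functions $D$ that are constant on each $I_j$ suffice in the definition of $S$. Concatenation therefore gives $\liminf\varepsilon^{-8/5}EV_\varepsilon\ge S(b,\gamma)$.

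For the converse, let $v$ attain $V_\varepsilon$. Then $|v''|_p\le2$ and $|v|_2^2\le CV_\varepsilon=o_p(1)$. By compactness, $|v|_\infty+|v'|_p=o_p(1)$. Fix $\eta>0$ and a small $\beta>0$. Take a smooth function $0\le\chi\le1$ that vanishes near the partition points, including $0$ and $1$, and equals one at distance greater than $\beta$ from them. Then

$$\gamma+(\chi v)''=\chi(\gamma+v'')+(1-\chi)\gamma+2\chi'v'+\chi''v .$$

The first two terms together have norm at most $1+|(1-\chi)\gamma|_p$ if $p<\infty$, and at most $1$ if $p=\infty$. The last two have norm $o_p(1)$. For small $\beta$, with probability tending to one, we thus have $|\gamma+(\chi v)''|_p\le1+\eta$, and similarly $|((1-\chi)v)''|_1\le3$.

Since $1-\chi^2\ge(1-\chi)^2$,

$$J_\varepsilon(v)\le J_\varepsilon(\chi v)+J_\varepsilon((1-\chi)v).$$

The function $(1-\chi)v$ is supported on $2k$ intervals of length $\beta$. By (1.3), the last term is bounded by a nonnegative variable of mean at most $Ck(\varepsilon^2+\varepsilon^{8/5}\beta^{3/5})$.

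For the first term, obtain $D_j$ by rounding $|I_j|^{-1/p}\|\gamma_j+(\chi v)''\|_{L_p(I_j)}$ up to a multiple of $\eta$. Then $|D|_p\le1+2\eta$, and $D_j\ge|\gamma_j|$ because $(\chi v)''$ integrates to zero over $I_j$. Only finitely many vectors $(D_j)$ can occur. So (1.4) and (1.5) give

$$J_\varepsilon(\chi v)\le\varepsilon^{8/5}\{S(b,\gamma,1+2\eta)+o_p(1)\}.$$

Letting $\beta\to0$ and then $\eta\to0$ completes the proof. □

## 2. ASYMPTOTICS

We fix $\tau\in(0,1)$ and $p\in[1,\infty]$, and assume that the pairs $(X_i,Y_i)$ are independent and identically distributed. The design has a continuous positive density $\mu$ on $[0,1]$. The $\tau$th conditional quantile function $g_0$ has an absolutely continuous derivative with $g_0''\in L_p$, and $g_0''$ is continuous if $p=\infty$. Given $X=x$, the error $\epsilon=Y-g_0(X)$ has a density on a fixed interval $(-\delta,\delta)$ that is Lipschitz there, uniformly in $x$. Its value at zero, $f(x)$, is continuous and positive on $[0,1]$. No moments are assumed. After reducing $\delta$, Theorem 1.1 applies conditionally on the design.

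Write

$$\|u\|^2=E_Xu(X)^2,\qquad\|u\|_f^2=E_Xf(X)u(X)^2,$$

$$w=\tau(1-\tau)/f,\qquad b=\{\tau(1-\tau)\}^{4/5}\mu^{1/5}f^{-3/5}.$$

To first order, $\frac12\|u\|_f^2$ is the excess expected check loss of $g_0+u$.

**Theorem 2.1.** Under these conditions, let $\Delta_n\to\Delta_\infty\in(|g_0''|_p,\infty]$ with $\Delta_n=n^{o(1)}$. Put $\hat g=\hat g_{\Delta_n}$ and $\gamma=g_0''/\Delta_\infty$, with $\gamma=0$ if $\Delta_\infty=\infty$. Then, in probability,

$$n^{4/5}\Delta_n^{-2/5}\|\hat g-g_0\|^2\to K,\qquad n^{4/5}\Delta_n^{-2/5}\|\hat g-g_0\|_f^2\to\tfrac65S(b,\gamma),\tag{2.1}$$

where the derivative

$$K=-2\,\frac{d}{ds}S\big(b(1+s/f)^{-3/5},\gamma\big)\Big|_{s=0}$$

exists and is positive. Moreover,

$$\frac{n\|\hat g-g_0\|^2}{\tau(1-\tau)\sum_{i\in H_{\Delta_n}}f(X_i)^{-2}}\to\frac34\quad\text{in probability}.\tag{2.2}$$

*Proof.* Put $\sigma^2=\tau(1-\tau)\mu$, $a=f\mu$ and $N=(n\Delta_n^2)^{1/5}$. For continuous $\phi$ define

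$$Z_\phi(u)=\sqrt n\int\phi\sigma u\,dW,\qquad Q_\phi(u)=\frac n2\int\phi au^2,$$

dropping the subscript when $\phi=1$. The Brownian motion $W$ is chosen in Step 1. Let

$$\mathcal V=\{u:|u''|_1\le2\Delta_n\},\qquad\mathcal U=\{u\in\mathcal V:\|u\|\le n^{-0.39}\}.$$

For large $n$, $\mathcal V$ contains $\mathcal G(\Delta_n)-g_0$. By (1.3), for every $s>0$,

$$E\sup_{u\in\mathcal V}\{s|Z(u)|-Q(u)\}\le C(s^2+s^{8/5}N).\tag{2.3}$$

On $\mathcal U$ we have $Q\le Cn^{0.22}$ and $|u'|_\infty\le C\Delta_n$. Hence, for large $n$,

$$|u|_\infty\le C(\Delta_n\|u\|^2)^{1/3}\le\theta_n:=n^{-0.255}.$$

On an interval $I$ we have $|u'|\le2\theta_n/|I|+\int_I|u''|$. Integrating over a partition with mesh of order $(\theta_n/\Delta_n)^{1/2}$ gives $|u'|_1\le C(\Delta_n\theta_n)^{1/2}$.

*Step 1: a quadratic expansion.* Fix $\phi\in C^1$ with $0\le\phi\le1$. We show that, with probability tending to one and uniformly over $\mathcal U$,

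$$\sum\phi(X_i)\,\ell(u(X_i),\epsilon_i)=-Z_\phi(u)+Q_\phi(u)+O(1+Q(u)^{1/2}),\tag{2.4}$$

$$\sum\phi(X_i)\,L_i(u(X_i))=Q_\phi(u)+O(1+Q(u)^{1/2}).\tag{2.5}$$

Here $L_i$ is computed conditionally on $X_i$.

Let $\psi_i=\tau-I(\epsilon_i<0)$. As in Knight (1998), write $\ell(s,\epsilon_i)=-s\psi_i+r(s,\epsilon_i)$, where

$$r(s,e)=(s-e)_+I(e\ge0)+(e-s)_+I(e<0).$$

The variable $\psi_i$ is independent of $X_i$. Let $F_X$ be the design distribution function. Set $U_i=\tau F_X(X_i)$ if $\epsilon_i<0$, and $U_i=\tau+(1-\tau)F_X(X_i)$ otherwise. The $U_i$ are independent and uniform. With $\nu(z)=\#\{i:U_i\le z\}$ and $z=F_X(x)$,

$$\sum\psi_iI(X_i\le x)=\tau\{\nu(\tau+(1-\tau)z)-\nu(\tau)\}-(1-\tau)\nu(\tau z).$$

By Komlós, Major and Tusnády (1975), on a suitable probability space $\nu(z)-nz$ is uniformly within $O_p(\log n)$ of $\sqrt n$ times a Brownian bridge. The displayed combination annihilates linear functions, and it turns the bridge into a Brownian motion with variance $\tau(1-\tau)z$. The left side is therefore $\sqrt n\int_0^x\sigma\,dW+O_p(\log n)$, uniformly in $x$. Integrating by parts and using the bounds on $|u|_\infty$ and $|u'|_1$, we obtain

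$$\sum\phi(X_i)\psi_iu(X_i)=Z_\phi(u)+o_p(1)\quad\text{uniformly over }\mathcal U.$$

For the remainder $r$, take a uniform $\xi$-net of $\mathcal U$ with $\xi=n^{-1/2}$. Its log-cardinality is at most $n^{1/4+o(1)}=o(1/\theta_n)$. If $\bar u$ is the net point for $u$, then $r(u(x),e)$ lies between the two functions

$$r_\pm=(\bar u(x)-e\pm\xi)_+I(e\ge0)+(e-\bar u(x)\pm\xi)_+I(e<0).$$

These take values in $[0,2\theta_n]$. Their conditional means are $\frac12fu^2+O(\xi|u|+\xi^2+\theta_nu^2)$. Since $\theta_nQ\le1$ on $\mathcal U$, it follows that $nE\phi r_\pm=Q_\phi(u)+O(1+Q(u)^{1/2})$.

By Bernstein's inequality, the sample sum of $\phi r_\pm$ is within $2(nE\phi r_\pm)^{1/2}+2$ of its mean, except with probability $2e^{-1/\theta_n}$. A union bound over the net proves (2.4). The same argument for $E(r_\pm\mid X)$ proves (2.5).

By (2.3) with $s=2$, we have $Z\le Q/2+O_p(N)$ on $\mathcal V$. Apply (2.4) where $\|u\|=n^{-0.39}$, and use convexity along rays. With probability tending to one,

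$$R[g_0+u]-R[g_0]\ge cn^{0.22}\quad\text{for all }u\in\mathcal V\setminus\mathcal U.\tag{2.6}$$

In particular, $\hat u=\hat g-g_0$ lies in $\mathcal U$.

*Step 2: the limit.* We read the error from a Gaussian supremum, in the spirit of Chatterjee (2014). Let $\mathcal K=\mathcal G(\Delta_n)-g_0$. Substitute $u=\Delta_nv$ and apply Theorem 1.2 with $\varepsilon=(\Delta_n\sqrt n)^{-1}$. For continuous positive $\phi_1,\phi_2$, this gives

$$N^{-1}\max_{\mathcal K}\{Z_{\phi_1}-Q_{\phi_2}\}\to S(b\,\phi_1^{8/5}\phi_2^{-3/5},\gamma)\quad\text{in probability}.\tag{2.7}$$

Let $u_*$ maximize $Z-Q$ over $\mathcal K$, with value $\Lambda$. Since $\mathcal K$ is convex,

$$Z(u)-Q(u)\le\Lambda-Q(u-u_*),\qquad u\in\mathcal K.\tag{2.8}$$

Taking $u=0$ gives $Q(u_*)\le\Lambda=O_p(N)$, so $u_*\in\mathcal U$ with probability tending to one. The inequality $R[\hat g]\le R[g_0+u_*]$, together with (2.4) and (2.8), now gives

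$$Z(\hat u)-Q(\hat u)=\Lambda+o_p(N),\qquad Q(\hat u-u_*)=o_p(N).\tag{2.9}$$

For continuous $\phi$ let $\Lambda(s)=\max_{\mathcal K}(Z-Q-sQ_\phi)$. We have

$$|Q_\phi(u)-Q_\phi(u_*)|\le C\{\Lambda^{1/2}Q(u-u_*)^{1/2}+Q(u-u_*)\}.$$

So (2.8) implies, for small $|s|$,

$$0\le\Lambda(s)-\Lambda+sQ_\phi(u_*)\le Cs^2\Lambda .$$

Put $S_s=S(b(1+s\phi)^{-3/5},\gamma)$. By (2.7) and (2.9), for each small fixed $s\ne0$,

$$Q_\phi(\hat u)/N=(S_0-S_s)/s+O(|s|)+o_p(1).$$

The left side does not depend on $s$. Hence the difference quotients converge as $s\to0$, and $Q_\phi(\hat u)/N$ converges in probability to their limit. For $\phi=1$ the limit is $\frac35S_0$. For $\phi=1/f$ it is $K/2$, which is positive because $Q_{1/f}\ge cQ$. This proves (2.1).

*Step 3: the factor $3/4$.* The choice $\phi_1=1+s\phi$, $\phi_2=(1+s\phi)^{8/3}$ leaves the limit in (2.7) equal to $S_0$. Use $\hat u$ as a competitor in that maximum, and subtract the first relation in (2.9). For small $s$ of either sign,

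$$s\{Z_\phi(\hat u)-\tfrac83Q_\phi(\hat u)\}\le Cs^2N+o_p(N).$$

Therefore

$$Z_\phi(\hat u)=\tfrac83Q_\phi(\hat u)+o_p(N).\tag{2.10}$$

Now let $\phi$ be as in Step 1, and fix any $\Delta\le\Delta_n$. Apply Theorem 1.1 to $u=\hat g_\Delta-g_0$ with $t=n^{-1/13}$ and $y=2\log n$. On $\mathcal U$, (2.5) gives $\sum u(X_i)^2\le C(1+Q(u))$. Hence, on the event of Step 1 and outside a further event of probability $2n^{-2}$, the condition $u\in\mathcal U$ implies

$$\sum_{i\in H_\Delta}\phi(X_i)w(X_i)=Z_\phi(u)+O\big(td_\Delta+tQ(u)+Q(u)^{1/2}+t^{-1}\log n\big).\tag{2.11}$$

Take $\Delta=\Delta_n$. The case $\phi=1$ shows that $d_{\Delta_n}=O_p(N)$, so the remainder in (2.11) is $o_p(N)$. With (2.10),

$$\sum_{i\in H_{\Delta_n}}\phi(X_i)w(X_i)=\tfrac83Q_\phi(\hat u)+o_p(N).\tag{2.12}$$

The sum and $Q_\phi(\hat u)$ are positive linear functionals of $\phi$ with total mass $O_p(N)$. By uniform approximation, (2.12) therefore holds for every continuous $\phi$. Taking $\phi=1/f$ gives (2.2). □

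For fixed $\Delta>|g_0''|_p$, the error is thus asymptotic to a constant times $n^{-2/5}$. In practice $|g_0''|_p$ is unknown, so we turn to the choice of $\Delta$.

Let $\Delta_n\to\infty$ be integers with $\Delta_n=n^{o(1)}$, for example $\Delta_n=\lceil\log n\rceil$. Given an estimate $\hat w$ of $w$, let $\hat\Delta$ minimize

$$\mathrm{Cr}(\Delta)=R[\hat g_\Delta]+\sum_{i\in H_\Delta}\hat w(X_i)$$

over the grid $\mathcal D_n=\{0,1/n,2/n,\dots,\Delta_n\}$. For constant $f$, the weight $w$ is the one that arises in parametric Akaike-type criteria for robust regression; see Burman and Nolan (1995).

**Theorem 2.2.** Under the conditions at the start of this section, suppose $\sup|\hat w-w|=O_p(n^{-1/13})$. Then

$$\|\hat g_{\hat\Delta}-g_0\|_f^2\le\{1+O_p(1/\log n)\}\inf_{0\le\Delta\le\Delta_n}\|\hat g_\Delta-g_0\|_f^2+O_p\big(n^{-12/13}\Delta_n^{2/5}\log n\big).$$

In particular, $\|\hat g_{\hat\Delta}-g_0\|=O_p(n^{-2/5})$. If $f$ is Lipschitz, a suitable $\hat w$ can be computed from the same sample.

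*Proof.* Keep the notation of the last proof, including $t=n^{-1/13}$. Put

$$u_\Delta=\hat g_\Delta-g_0,\qquad\eta=1/\log n,\qquad\zeta_n=n^{1/13}\Delta_n^{2/5}\log n.$$

The grid has $n^{1+o(1)}$ points. So with probability tending to one, (2.11) with $\phi=1$ holds for all $\Delta\in\mathcal D_n$ with $u_\Delta\in\mathcal U$. For these $\Delta$, with $Z$ and $Q$ evaluated at $u_\Delta$, it gives

$$d_\Delta\le C(|Z|+tQ+Q^{1/2}+t^{-1}\log n).$$

Adding (2.4) and (2.11), we obtain, uniformly in these $\Delta$,

$$\mathrm{Cr}(\Delta)-R[g_0]=Q+O_p\big(t|Z|+tQ+Q^{1/2}+t^{-1}\log n\big).$$

By (2.3) with $s=t/\eta$, we have $t|Z|\le\eta Q+O_p(\zeta_n)$, since $t^{8/5}n^{1/5}=n^{1/13}$. Also $Q^{1/2}\le\eta Q+1/\eta$. Thus

$$\mathrm{Cr}(\Delta)-R[g_0]=\{1+O_p(\eta)\}Q(u_\Delta)+O_p(\zeta_n).\tag{2.13}$$

Fix an integer $\Delta_0>|g_0''|_p$. Theorem 2.1 gives $Q(u_{\Delta_0})=O_p(n^{1/5})$. By (2.6) and (2.13), $u_{\hat\Delta}$ lies in $\mathcal U$ with probability tending to one, as does the error of the best grid fit. Hence (2.13) proves the inequality with the infimum restricted to $\mathcal D_n$.

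To pass to all $\Delta$, consider $\Delta\le\Delta_n$ with $Q(u_\Delta)\le Q(u_{\Delta_0})$. Let $\Delta'$ be the least grid point with $\Delta'\ge\Delta$. Every member of $\mathcal G(\Delta')$ is uniformly within $1/n$ of a member of $\mathcal G(\Delta)$: shrink it toward its chord by the factor $\Delta/\Delta'$. So $R[\hat g_\Delta]\le R[\hat g_{\Delta'}]+1$. On the whole segment joining the two fits, $R$ is therefore within $1$ of its minimum over $\mathcal G(\Delta')$.

Let $v\in\mathcal U$ lie on the segment from $u_\Delta$ to $u_{\Delta'}$. Apply (2.4) at $u_\Delta$, at $v$ and at their midpoint, and take the second difference. The terms in $Z$ cancel, leaving

$$Q(v-u_\Delta)\le C\{1+Q(u_\Delta)^{1/2}+Q(v)^{1/2}\}.$$

Hence $Q(v-u_\Delta)\le C\{1+Q(u_\Delta)^{1/2}\}$. The segment therefore never reaches $\|v\|=n^{-0.39}$, and we may take $v=u_{\Delta'}$. This gives $Q(u_{\Delta'})\le(1+2\eta)Q(u_\Delta)+C\eta^{-3}$, which completes the inequality.

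It remains to construct $\hat w$. Put $\beta=n^{-1/8}$ and divide $[0,1]$ into $\lceil1/\beta\rceil$ equal bins. On each bin, let $2\beta\hat f$ be the proportion of its observations with $|Y_i-\hat g_{\Delta_n}(X_i)|\le\beta$. With probability tending to one, the pilot fit $\hat g_{\Delta_n}$ has uniform error at most $\theta_n$. The proportion then lies between those defined by $|\epsilon_i|\le\beta\pm\theta_n$. For Lipschitz $f$, Bernstein's inequality gives

$$\sup|\hat f-f|=O_p\big(\beta+\theta_n/\beta+\{\log n/(n\beta^2)\}^{1/2}\big)=O_p(n^{-1/8}).$$

We may take $\hat w=\tau(1-\tau)/\hat f$. □

For Lipschitz $f$, the same $\hat f$ may be substituted in (2.2). The realized error of the fit in Theorem 2.1 can then be estimated with relative error tending to zero.

## 3. EXAMPLES

When $\Delta_n\to\infty$, the constant $K$ does not depend on $g_0$. Rescaling $v$ in (1.5) gives $\Phi(0,D)=\kappa_pD^{2/5}$, where $\kappa_p=\Phi(0,1)$. By Hölder's inequality, $S(b,0)=\kappa_p|b|_q$ with $1/q=1-2/(5p)$. Hence

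$$K=\frac65\kappa_p\,|b|_q^{1-q}\int_0^1\frac{b^q}f .$$

In particular, take the $L_1$ constraint with the bound $\Delta_n=\log n$ used by Koenker and Ng. The solution of (1.1) satisfies

$$\frac{n^{4/5}\|\hat g-g_0\|^2}{(\log n)^{2/5}}\to\frac65\kappa_1\{\tau(1-\tau)\}^{4/5}\Big(\int_0^1\frac{\mu^{1/3}}f\Big)^{-2/5}\int_0^1\frac{\mu^{1/3}}{f^2}$$

in probability. We have no closed form for $\kappa_1$, but neither (2.2) nor Theorem 2.2 requires one.

Our second example concerns two familiar criteria,

$$\mathrm{AIC}=\log(R[\hat g_\Delta]/n)+d_\Delta/n,\qquad\mathrm{GACV}=R[\hat g_\Delta]/(n-d_\Delta).$$

The second is the criterion of Yuan (2006) in the form used by Li, Liu and Zhu (2007), read as $+\infty$ if $d_\Delta=n$. In effect both charge $E\rho_\tau(\epsilon)$ per interpolated point, in place of $w$. Reiss and Huang (2012) report that GACV undersmooths extreme quantiles. For the splines (1.1), Theorem 2.1 yields an explicit condition under which both criteria fail.

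**Theorem 3.1.** Under the conditions at the start of Section 2, suppose that $f$ is constant and $E\rho_\tau(\epsilon)<\frac58w$. If $\tilde\Delta$ minimizes AIC or GACV over $\mathcal D_n$, then $n^{2/5}\|\hat g_{\tilde\Delta}-g_0\|\to\infty$ in probability.

*Proof.* Write $S_0=S(b,0)$ and $d=d_{\Delta_n}$. By (2.1), (2.4), (2.9) and (2.12),

$$R[\hat g_{\Delta_n}]-R[g_0]=-(S_0+o_p(1))N,\qquad wd=(\tfrac85S_0+o_p(1))N.$$

For either criterion, comparison with $\Delta_n$ gives $R[\hat g_{\tilde\Delta}]\le R[\hat g_{\Delta_n}]\{1+(1+o_p(1))d/n\}$. Since $R[g_0]/n\to E\rho_\tau(\epsilon)$,

$$R[\hat g_{\tilde\Delta}]-R[g_0]\le-(c_0+o_p(1))N,\qquad c_0=S_0\Big(1-\frac{8E\rho_\tau(\epsilon)}{5w}\Big)>0.$$

By (2.6) and (2.4), $Z(u_{\tilde\Delta})\ge c_0N/2$ with probability tending to one. For fixed $s>0$, (2.3) and Markov's inequality then give

$$P\{Q(u_{\tilde\Delta})<sc_0N/4\}\le Cs^{3/5}+o(1).$$

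The result follows because $s$ is arbitrary and $N/n^{1/5}\to\infty$. □

For normal errors with constant variance, $E\rho_\tau(\epsilon)/w=\varphi(z_\tau)^2/\{\tau(1-\tau)\}$, where $\varphi$ and $z_\tau$ are the standard normal density and quantile. At the median this ratio is $2/\pi\approx0.637$, just above $5/8$. It is about $0.54$ at the quartiles and $0.34$ at $\tau=0.1$ and $0.9$, so Theorem 3.1 applies at those quantiles. The criterion of Theorem 2.2 retains the rate $n^{-2/5}$ in each case.
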